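\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}

\title{The Loss along Sub-Gamma Frontiers: Sharp Bounds and
L\'evy-Triplet Criteria for Infinitely Divisible Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bernstein bound optimised over all feasible sub-gamma pairs is never better
than the Chernoff bound, and Chen and Wang characterised equality by a tangency
condition. We bound the loss and locate the tangencies, for centered infinitely
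divisible laws with finite variance $V$, positive jumps and a positive
exponential moment. If the third cumulant $\kappa_3$ is nonnegative, the
optimised deviation is at most $(1+\sqrt5)/2$ times the Chernoff deviation at
every level. This constant is sharp, and so is its extension in terms of the
share of the variance carried by negative jumps. Except for compound Poisson
laws with exponential jumps, there is no loss at any level exactly when the
frontier of feasible pairs is differentiable and starts with infinite slope.
The lossless levels form at most as many intervals as the mean excess function
of the positive jumps has peaks, and this count is sharp. When that function is
unimodal we determine the frontier and all lossless levels from the L\'evy
triplet, for any Gaussian part and any negative jumps. In this class there is
no loss at any level if and only if $\kappa_3>0$ and
$3V\kappa_4\le4\kappa_3^2$.
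\end{abstract}

\section{Introduction}

Let $X$ be centered, with variance $V$ and cumulant generating function $K$,
and put $\tau=\sup\{t\ge0:K(t)<\infty\}$. A proxy $v>0$ and a pole $c\ge0$ form
a \emph{feasible} pair when
\[
  K(t)\le g_{v,c}(t):=\frac{vt^2}{2(1-ct)},\qquad 0\le t<1/c .
\]
Every feasible pair gives the Bernstein inequality
$\PP\{X>\sqrt{2vx}+cx\}\le e^{-x}$ \cite[Section 2.4]{BLM}. The
\emph{frontier} $c_*(v)$ is the least pole feasible with the proxy $v\ge V$.
At a level $x>0$ we compare the best Bernstein deviation with the Chernoff
deviation:
\begin{equation}\label{eq:dev}
  y_*(x)=\inf_{v\ge V}\bigl\{\sqrt{2vx}+c_*(v)x\bigr\},
  \qquad
  I^{-1}(x)=\inf_{0<t<\tau}\frac{x+K(t)}{t}.
\end{equation}
The second quantity is the generalised inverse of the Cram\'er transform
\cite[Lemma 2.4]{BLM}. We call the level $x$ \emph{lossless} if the two agree.

For infinitely divisible laws the endpoint $c_*(V)$ was studied by Chen
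\cite{Chen} and by Chen and Wang \cite{CWdir}, and the whole frontier by Chen
and Wang \cite{CW}. The last paper expresses $c_*(v)$ as a supremum
\cite[Theorem 3.3]{CW}. It also proves that $y_*\ge I^{-1}$, with equality
exactly when the Chernoff optimiser lies in the set $\T$ of points where some
feasible envelope touches $K$ \cite[Theorem 8.1]{CW}. That theorem gives no
upper bound on the loss, and $\T$ is found there only for a few laws. The
closing section of \cite{CW} asks for descriptions, through the L\'evy triplet,
of $\T$, of the proxy $v^*$ beyond which the frontier is constant, and of the
hypotheses under which the frontier drops.

This paper strengthens that theorem to a sharp two-sided inequality and
describes the structure of $\T$ in general. It answers the three triplet
questions when the positive jumps have a unimodal mean excess function.

\subsection*{Method}

We start from the factorization of $K$ used in \cite{Chen,CWdir,CW}, but we
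parametrise envelopes by their point of contact. At each $t\in(0,\tau)$ only one
pair matches both $K(t)$ and $K'(t)$, namely
\begin{equation}\label{eq:WC}
  W(t)=\frac{2K(t)^2}{t^2\ell(t)},\qquad
  C(t)=\frac{\ell(t)-K(t)}{t\,\ell(t)},\qquad
  \text{where }\ \ell(t)=tK'(t)-K(t).
\end{equation}
The main observation is that $C(t)$ is an exponentially tilted average of the
mean excess function of the L\'evy measure $\nu$. On the positive half-line
this function is
\begin{equation}\label{eq:mu}
  \mu(r)=\frac{\Pi(r)}{\nu((r,\infty))},\qquad
  \Pi(r)=\int(z-r)_+\,\nu(dz),\qquad
  0<r<b:=\sup\operatorname{supp}\nu .
\end{equation}
The Gaussian part and the negative jumps contribute only nonpositive values to
the average. Since tilted averaging creates no new positive peaks, the positive
jumps alone limit the oscillation of $C$, and with it the shape of $\T$.

\subsection*{Results}

In all statements $X$ is centered and infinitely divisible, with $V<\infty$,
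$\tau>0$ and $\nu((0,\infty))>0$. Centered compound Poisson laws with
exponential jumps satisfy $K=g_{V,c}$ for some $c$, and we call them
\emph{exceptional}.

\begin{enumerate}
\item[(i)] \emph{Sharp loss bound} (Theorem~\ref{thm:golden}). If
$\kappa_3\ge0$, then
\[
  I^{-1}(x)\le y_*(x)\le\frac{1+\sqrt5}{2}\,I^{-1}(x),\qquad x>0 .
\]
For either sign of $\kappa_3$ the bound holds with the constant
$(1+\sqrt{1+4V/V_+})/2$, where $V_+$ is the variance of the Gaussian part and
the positive jumps. Both constants are best possible.

\item[(ii)] \emph{Loss and corners} (Theorem~\ref{thm:geom}). The frontier is
strictly convex on $(V,v^*)$. For a nonexceptional law, every level is lossless
if and only if $c_*$ is differentiable on $(V,\infty)$ and
$c_*'(V^+)=-\infty$. Any nonconstant arc of the frontier determines the law
(Corollary~\ref{cor:rigid}).

\item[(iii)] \emph{Size of the tangency set} (Theorem~\ref{thm:measure}). The
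set $(0,\tau)\setminus\T$ has Lebesgue measure at most $1/c_*(V)$, even when
$\tau=\infty$. If the positive jumps are bounded, all large levels are
lossless.

\item[(iv)] \emph{Number of lossless intervals} (Theorem~\ref{thm:count}). If
$\mu$ has $k$ peaks, the lossless levels form at most $k$ intervals. The bound
is attained for every $k$.

\item[(v)] \emph{Unimodal mean excess} (Theorem~\ref{thm:uni}). Let $\mu$ be
unimodal, and put $\Lambda=(2/\tau)\lim_{r\to\infty}e^{\tau r}\Pi(r)$, or
$\Lambda=\infty$ if $\tau=\infty$. Then $v^*=\max\{V,\Lambda\}$, and every
level is lossless if and only if
\begin{equation}\label{eq:Q}
  \kappa_3>0\qquad\text{and}\qquad 3V\kappa_4\le4\kappa_3^2 .
\end{equation}
A nonexceptional law with $\Lambda\le V$ has no lossless level. If $\Lambda>V$,
the lossless levels form a half-line with an explicit endpoint, and the
nonconstant part of the frontier is an arc of the curve \eqref{eq:WC}.
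\end{enumerate}

Result (v) covers every L\'evy measure whose positive part is a single atom or
has a log-concave or log-convex density. Section~\ref{sec:ex} treats two-sided
tempered stable laws and Skellam laws. It also proves two statements that
\cite{CW} supports numerically: Gamma$(4,1)$ jumps give no loss at any level,
and the two-point jump law studied there gives no loss above its first lossless
level.

The necessity of \eqref{eq:Q} for $c_*(V)=\kappa_3/(3V)$ comes from a Taylor
expansion used in \cite{Chen,CWdir}. Those papers prove sufficiency for Gamma
jumps and for Skellam laws by comparing power series. Matching a value and a
derivative is a familiar device for optimal sub-Gaussian proxies \cite{MA}.
Lemma~\ref{lem:peaks} is a form of the variation diminishing property
\cite{Karlin}; see \cite{KVZ,Derbazi} for results on the modes of ratios of
transforms. We prove the form we need by corner cutting, as in \cite{LR}. The
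chord argument in Theorem~\ref{thm:uni} is the cut technique of Karlin and
Novikoff \cite{KN}, and (iii) is in the spirit of the exceptional-set estimates
of Wiman--Valiron theory \cite{Hayman}.

\section{Setting}\label{sec:setting}

The following assumptions stand for the rest of the paper. The variable $X$ is
centered and infinitely divisible, with Gaussian variance $a$ and L\'evy measure
$\nu$, so that
\[
  K(t)=\frac{at^2}{2}+\int(e^{tz}-1-tz)\,\nu(dz),
  \qquad V=a+\int z^2\nu(dz).
\]
We assume $V<\infty$, $\tau>0$ and $\nu((0,\infty))>0$. If $\tau=0$ no pair is
feasible, and without positive jumps $c_*\equiv0$ \cite{CW}. We write
$\kappa_3=\int z^3\nu(dz)\in[-\infty,\infty)$ and
$\kappa_4=\int z^4\nu(dz)\in(0,\infty]$, and we read $1/\infty=0$.

Let $Z$ have law $(a\delta_0+z^2\nu(dz))/V$, let $B$ be independent with density
$2(1-u)$ on $(0,1)$, and let $R=BZ$. Since $K''(t)=V\E e^{tZ}$, Taylor's formula
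gives the factorization of \cite[Theorem 2.1]{CWdir}:
\begin{equation}\label{eq:M}
  M(t):=\frac{2K(t)}{t^2}=V\E e^{tR}
  =V\E[e^{tR};R\le0]+2\int_0^\infty e^{tr}\Pi(r)\,dr,\qquad M(0)=V .
\end{equation}
Thus $M$ is continuous and log-convex on $[0,\tau)$ and analytic on $(0,\tau)$.
If $\tau=\infty$ then $M(\tau^-)=\infty$, because $\PP(R>0)>0$. Monotone
convergence on $\{R<0\}$ and dominated convergence on $\{R\ge0\}$ give
\begin{equation}\label{eq:M0}
  M'(0^+)=\kappa_3/3,\qquad M''(0^+)=\kappa_4/6 .
\end{equation}

Put $h_c(t)=(1-ct)M(t)$ for $0\le t<\tau$. Directly from the definition,
\begin{equation}\label{eq:feas}
  (v,c)\text{ is feasible}\iff c\ge1/\tau\ \text{ and }\ h_c\le v
  \text{ on }[0,\tau).
\end{equation}
In particular every feasible pole is positive. When $M(\tau^-)=\infty$, the
condition $c\ge1/\tau$ already follows from $\sup h_c<\infty$. Solving
\eqref{eq:feas} for $c$ gives the formula of \cite[Theorem 3.3]{CW} in the form
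\begin{equation}\label{eq:var}
  c_*(v)=\max\Bigl\{\frac1\tau,\
  \sup_{0<t<\tau}\Bigl(\frac1t-\frac{v}{tM(t)}\Bigr)\Bigr\}.
\end{equation}
For $v\ge V$ this is finite, since convexity bounds $(M(t)-V)/t$ from above near
$0$. As a supremum of nonincreasing affine functions, $c_*$ is convex,
nonincreasing and lower semicontinuous, hence continuous on $[V,\infty)$.
Convexity of $M$ also shows that
\begin{equation}\label{eq:crude}
  \bigl(\max\{V,M(t)\},\,1/t\bigr)\ \text{ is feasible for every }t\in(0,\tau),
\end{equation}
so $c_*(v)\to1/\tau$ as $v\to\infty$. The critical proxy is
\[
  v^*=\inf\{v\ge V:c_*(v)=1/\tau\}=\sup_{[0,\tau)}h_{1/\tau}\in[V,\infty].
\]

The function $\ell(t)=\int_0^tsK''(s)\,ds$ is strictly increasing, and
$(tM)'=2\ell/t^2>0$. If $M(\tau^-)=\infty$, then $M'>0$ near $\tau$, so
$\ell\ge t^2M/2$ there and $\ell(\tau^-)=\infty$. The functions \eqref{eq:WC}
satisfy
\begin{equation}\label{eq:id1}
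  C=\frac{M'}{(tM)'}<\frac1t,\qquad W=(1-tC)M,\qquad (tM)^2=2W\ell ,
\end{equation}
and differentiation gives
\begin{equation}\label{eq:id2}
  h_c'=(tM)'\,(C-c),\qquad W'=-tM\,C',\qquad
  C'=\frac{MM''-2M'^2}{\{(tM)'\}^2}.
\end{equation}
Since $M$ is convex, $C(t)>0$ implies $C>0$ on $[t,\tau)$.

If $C$, or some $h_c$, is constant on an interval, then $M=V/(1-ct)$ for some
$c$, by analyticity. Uniqueness of Laplace transforms and $\PP(R>0)>0$ then make
$R$ exponential, and \eqref{eq:M} shows that $X$ is exceptional; compare
\cite[Proposition 5.1]{CWdir}.

\begin{definition}
A feasible pair $(v,c)$ \emph{touches} at $t\in(0,\tau)$ if $h_c(t)=v$, that is,
if $t<1/c$ and $K(t)=g_{v,c}(t)$. The \emph{tangency set} $\T$ consists of all
such $t$.
\end{definition}

A pair that touches at $t$ lies on the frontier, since any smaller pole violates
\eqref{eq:feas} at $t$. It equals $(W(t),C(t))$, since $h_c'(t)=0$. Therefore
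\begin{equation}\label{eq:T}
  t\in\T\iff C(t)\ge1/\tau\ \text{ and }\ t\text{ maximises }h_{C(t)}
  \text{ on }[0,\tau).
\end{equation}
It follows that $\T$ is relatively closed in $(0,\tau)$. An exceptional law has
$\T=(0,\tau)$ and a constant frontier, and all its levels are lossless.

The next lemma restates \cite[Theorem 8.1]{CW}. We include a short proof.

\begin{lemma}[Lossless levels]\label{lem:levels}
For every $x>0$ one has $y_*(x)\ge I^{-1}(x)$, with equality if and only if
$x\in\ell(\T)$.
\end{lemma}

\begin{proof}
The substitution $u=t/(1-ct)$ gives
$\min_{0<t<1/c}(x+g_{v,c}(t))/t=\sqrt{2vx}+cx$, which proves the inequality. The
infimum defining $y_*(x)$ is attained, by continuity of $c_*$. If equality
holds, the minimising $t$ for an optimal pair is a touching point, and it
minimises $(x+K(t))/t$. This quotient has derivative $(\ell(t)-x)/t^2$, so
$x=\ell(t)$.

Conversely, let a pair touch at $t$ and let $x=\ell(t)$. The two quotients then
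have the same value and derivative zero at $t$. Since $K$ and $g_{v,c}$ are
convex, both quotients are minimised there.
\end{proof}

\section{The sharp loss bound}

Put
\[
  V_+=a+\int_{(0,\infty)}z^2\nu(dz),\qquad
  \rho=\frac{V}{\inf_{[0,\tau)}M},\qquad
  \varphi(\rho)=\frac{1+\sqrt{1+4\rho}}{2}.
\]

\begin{theorem}[Golden ratio bound]\label{thm:golden}
\leavevmode
\begin{enumerate}
\item[(i)] For every $x>0$,
\[
  I^{-1}(x)\le y_*(x)\le\varphi(\rho)\,I^{-1}(x).
\]
Here $1\le\rho\le V/V_+$, and $\rho=1$ if and only if $\kappa_3\ge0$.
\item[(ii)] For each $\rho_0\ge1$, the supremum of $y_*(x)/I^{-1}(x)$ over all
$x>0$ and all laws with $V/V_+=\rho_0$ equals $\varphi(\rho_0)$. In particular
the constant $(1+\sqrt5)/2$ is already sharp among laws without negative jumps.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:M}, $M\ge V\PP(R\ge0)=V_+$. By convexity and \eqref{eq:M0}, $M$
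is minimal at $0$ exactly when $\kappa_3\ge0$. This proves the claims about
$\rho$.

Fix $t\in(0,\tau)$. Since $\max\{V,M(t)\}\le\rho M(t)$, the pair
$(\rho M(t),1/t)$ is feasible by \eqref{eq:crude}. The number
$\varphi=\varphi(\rho)$ satisfies $1+\rho/\varphi=\varphi$. The
arithmetic--geometric mean inequality therefore gives
\[
  y_*(x)\le\frac{2\sqrt{\rho K(t)x}+x}{t}
  \le\frac{\varphi K(t)+(\rho/\varphi)x+x}{t}
  =\varphi\,\frac{K(t)+x}{t}.
\]
Take the infimum over $t$. The lower bound is Lemma~\ref{lem:levels}.

(ii) The upper bound follows from (i). For the lower bound take
\[
  a_n=1-\frac1n,\qquad
  \nu_n(dz)=\frac{e^{-z}}{2n}\mathbf 1_{\{z>0\}}\,dz
  +\frac{\rho_0-1}{n^2}\,\delta_{-n}(dz).
\]
These laws have $V=\rho_0$, $V_+=1$ and $\tau=1$. Every feasible pair thus has
$v\ge\rho_0$ and $c\ge1$, so $y_{*,n}(x)\ge\sqrt{2\rho_0x}+x$. On the other hand
$K_n(t)\to t^2/2$ for each $t\in(0,1)$. Letting $n\to\infty$ and then
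$t\uparrow1$ in \eqref{eq:dev} gives $\limsup_nI_n^{-1}(x)\le x+\frac12$. With
$\varphi=\varphi(\rho_0)$ and $x=\varphi^2/(2\rho_0)$,
\[
  \frac{\sqrt{2\rho_0x}+x}{x+\frac12}
  =\frac{\varphi(2\rho_0+\varphi)}{\varphi^2+\rho_0}=\varphi ,
\]
because $\varphi^2=\varphi+\rho_0$.
\end{proof}

\begin{remark}
The pair $(V,c_*(V))$ alone satisfies no such bound. Whenever $\tau=\infty$,
\eqref{eq:dev} gives $I^{-1}(x)=o(x)$ as $x\to\infty$, while $c_*(V)>0$. The
deviation from that pair then exceeds $I^{-1}(x)$ by an unbounded factor.
\end{remark}

\section{Tangency along the frontier}

\subsection{Touching points}

\begin{lemma}\label{lem:touch}
Let $X$ be nonexceptional.
\begin{enumerate}
\item[(a)] For $V<v<v^*$ the pair $(v,c_*(v))$ touches at some $t$. For each
such $t$, the number $-1/(tM(t))$ is a subgradient of $c_*$ at $v$.
\item[(b)] $C$ is strictly decreasing in a neighbourhood of each point of $\T$.
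\item[(c)] If $t<t'$ lie in $\T$ and $C$ is nonincreasing on $[t,t']$, then
$[t,t']\subseteq\T$. If $t\in\T\cup\{0\}$, $M(\tau^-)=\infty$ and $C$ is
nonincreasing on $(t,\tau)$, then $(t,\tau)\subseteq\T$.
\item[(d)] Suppose that $M(\tau^-)=\infty$ and $\T=[t_1,\tau)\setminus\{0\}$
with $0\le t_1<\tau$. Then $W$ is an increasing homeomorphism of $(t_1,\tau)$
onto $(V,v^*)$. Moreover $c_*$ is differentiable on $(V,\infty)$, and
$c_*'(W(t))=-1/(tM(t))$ for $t_1<t<\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $c=c_*(v)>1/\tau$, so $h_c$ attains its maximum on $[0,1/c]$. If the
maximum were below $v$, a slightly smaller pole would be feasible, by continuity
of $M$ on a compact interval $[0,s]$ with $1/c<s<\tau$. The maximum is therefore
$v>h_c(0)$, and it is attained at some $t>0$. The affine function indexed by
this $t$ in \eqref{eq:var} lies below $c_*$ and meets it at $v$.

(b) Let $t\in\T$. The analytic function $C'$ is not identically zero, so it has
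a strict sign on a small interval on each side of $t$. By \eqref{eq:id2}, a
positive sign on either side would make $h_{C(t)}$ exceed $h_{C(t)}(t)$ on that
side. This contradicts \eqref{eq:T}.

(c) Take $u\in(t,t')$ and put $c=C(u)$, so that $1/\tau\le C(t')\le c\le C(t)$.
The function $sM(s)$ increases, and
\[
  h_c(s)=h_{C(t)}(s)+\{C(t)-c\}\,sM(s).
\]
Hence $h_c\le h_c(t)$ on $[0,t]$. The same identity at $t'$ gives
$h_c\le h_c(t')$ on $[t',\tau)$. On $[t,t']$ the maximum of $h_c$ is at $u$, by
\eqref{eq:id2}. Thus $u\in\T$ by \eqref{eq:T}.

For the second claim, the same argument shows that each $u\in(t,\tau)$ maximises
$h_{C(u)}$ on $[0,\tau)$. As $M(\tau^-)=\infty$, this forces $C(u)\ge1/\tau$.

(d) By (b) and \eqref{eq:id2}, $C$ strictly decreases and $W$ strictly increases
on $\T$. Since $W\ge V$ and $c_*(W)=C\ge1/\tau$ on $\T$, both inequalities are
strict on $(t_1,\tau)$. So $W$ maps this interval into $(V,v^*)$, and by (a) and
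monotonicity it maps onto $(V,v^*)$. The subgradient $-1/(tM(t))$ at $v=W(t)$ is
continuous in $v$, so the convex function $c_*$ is differentiable on $(V,v^*)$.
This subgradient tends to $0$ as $v\uparrow v^*$, and $c_*$ is constant from
$v^*$ on. Hence $c_*$ is differentiable on all of $(V,\infty)$.
\end{proof}

\subsection{Loss and corners}

\begin{theorem}[The shape of the frontier and the loss]\label{thm:geom}
\leavevmode
\begin{enumerate}
\item[(i)] $c_*$ is strictly convex on $(V,v^*)$. If it is differentiable at
$v\in(V,v^*)$ and $\sigma=-c_*'(v)$, then $(v,c_*(v))$ touches at exactly one
point $t$, and
\begin{equation}\label{eq:read}
  t=\frac1{c_*(v)+\sigma v},\qquad K(t)=\frac t{2\sigma},\qquad
  \ell(t)=\frac1{2v\sigma^2}.
\end{equation}
\item[(ii)] If $x$ is not lossless, every minimising proxy in \eqref{eq:dev} is
either $V$ or a point where $c_*$ is not differentiable.
\item[(iii)] For nonexceptional $X$ the following are equivalent:
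\begin{enumerate}
\item[(A)] every level is lossless;
\item[(B)] $C$ is nonincreasing on $(0,\tau)$ and $M(\tau^-)=\infty$;
\item[(C)] $c_*$ is differentiable on $(V,\infty)$ and $c_*'(V^+)=-\infty$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) are vacuous for exceptional laws, so assume that $X$ is
nonexceptional.

(i) At a point of differentiability, Lemma~\ref{lem:touch}(a) gives
$tM(t)=1/\sigma$ for every touching point $t$. This determines $t$, and
\eqref{eq:read} follows from $(1-c_*(v)t)M(t)=v$ and \eqref{eq:id1}. If $c_*$
were affine on an open subinterval of $(V,v^*)$, all its points $v$ would have
the same $t$. That is impossible, because $v=W(t)$.

(ii) Let $v>V$ be a minimiser at which $c_*$ is differentiable. Stationarity
gives $\sigma=(2vx)^{-1/2}>0$, so $v<v^*$. By \eqref{eq:read},
$x=\ell(t)\in\ell(\T)$, and $x$ is lossless.

(iii) Assume (A). As $\ell$ is injective, Lemma~\ref{lem:levels} gives
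$\T=(0,\tau)$, and $C$ decreases by Lemma~\ref{lem:touch}(b). If $\tau<\infty$,
then $V\le W(t)\le(1-t/\tau)M(t)$, so $M(\tau^-)=\infty$. For $\tau=\infty$ this
limit is automatic. Thus (B) holds.

Assume (B). Lemma~\ref{lem:touch}(c) gives $\T=(0,\tau)$. Then (A) follows from
$\ell(\tau^-)=\infty$, and (C) follows from Lemma~\ref{lem:touch}(d) with
$t_1=0$.

Assume (C). The derivative $c_*'$ is continuous, and it tends to $0$ at infinity
because $c_*$ is convex and bounded. So it takes every negative value on
$(V,v^*)$. By (i), the strictly increasing function $tM(t)$ takes every positive
value on $\T$. Hence $\T=(0,\tau)$ and $M(\tau^-)=\infty$, which gives (A).
\end{proof}

\begin{corollary}[An arc determines the law]\label{cor:rigid}
If the frontiers of two laws satisfying the standing assumptions are finite,
equal and nonconstant on some interval, then the laws are equal.
\end{corollary}

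\begin{proof}
The common frontier has a negative derivative at uncountably many interior
points $v$, and these lie in $(V,v^*)$ for both laws. By \eqref{eq:read}, each
such $v$ yields a point $t$, interior to both domains, at which the two cumulant
generating functions agree. Distinct $v$ yield distinct $t$, since $v=W(t)$.
These points accumulate inside the common domain. By analyticity the two
functions agree on an interval, so the laws coincide.
\end{proof}

\subsection{The size of the tangency set}

Write $|A|$ for the Lebesgue measure of $A$.

\begin{theorem}\label{thm:measure}
One has $|(0,\tau)\setminus\T|\le1/c_*(V)$. If $b<\infty$, every sufficiently
large level is lossless.
\end{theorem}

\begin{proof}
The first claim is trivial if $c_*(V)=1/\tau$, so assume $c_*(V)>1/\tau$. On the
open set $\{M'>0\}\supseteq\T$ put $P=1/C=t+M/M'$. Log-convexity of $M$ gives
$P'\le1$, and Lemma~\ref{lem:touch}(b) gives $P'\ge0$ on $\T$.

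Fix $s\in(1/c_*(V),\tau)$. Each $p\in(1/c_*(V),s)$ equals $1/c_*(v)$ for some
$v\in(V,v^*)$. By Lemma~\ref{lem:touch}(a), $p=P(t)$ for some $t\in\T$ with
$t<p$. Consequently
\[
  s-\frac1{c_*(V)}\le\bigl|P(\T\cap(0,s))\bigr|
  \le\int_{\T\cap(0,s)}|P'(t)|\,dt\le|\T\cap(0,s)| .
\]
So $|(0,s)\setminus\T|\le1/c_*(V)$, and we let $s\uparrow\tau$.

If $b<\infty$, then $\tau=\infty$ and $R$ has essential supremum $b$. For
$\varepsilon>0$ and $j=0,1,2$, as $t\to\infty$,
\[
  \E[|R|^je^{tR};R\le b-\varepsilon]=O(e^{t(b-\varepsilon)})=o(M(t)).
\]
Hence $M'/M\to b$ and $M''/M\to b^2$, and \eqref{eq:id2} gives $C'<0$ for large
$t$. The set $\T$ is unbounded by the first part, so it contains a half-line by
Lemma~\ref{lem:touch}(c). Lemma~\ref{lem:levels} and $\ell(\infty)=\infty$
finish the proof.
\end{proof}

The measure bound is attained by Gamma laws, which have $\T=\emptyset$ and
$c_*(V)=1/\tau$ (Example~\ref{ex:ts}).

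\section{The frontier from the L\'evy triplet}

\subsection{The tangent pole as an average}

Extend the function $\mu$ of \eqref{eq:mu} to $(-\infty,b)$ by $\mu(0)=0$ and
\[
  \mu(r)=-\frac{\int(r-z)_+\,\nu(dz)}{\nu((-\infty,r))}\le0,\qquad r<0,
\]
with $0/0=0$. Let $U$ have density $2u$ on $(0,1)$, independently of $Z$, and
put $S=UZ$. Then $S<b$ almost surely, and $S$ has no atom other than possibly
$0$.

\begin{lemma}[Mean excess representation]\label{lem:rep}
One has $\E[Z-S\mid S]=\mu(S)$. For $0<t<\tau$,
\[
  (tM)'(t)=V\E e^{tS},\qquad
  C(t)=\frac{\E[\mu(S)e^{tS}]}{\E e^{tS}},
\]
and the expectations converge absolutely.
\end{lemma}

\begin{proof}
Away from the origin, $(S,Z)$ has law $2V^{-1}|r|\,dr\,\nu(dz)$ on
$\{0<r/z<1\}$. This gives the conditional mean. Next,
\[
  (tM)'(t)=\frac{2\ell(t)}{t^2}=\int_0^12u\,K''(tu)\,du=V\E e^{tS}.
\]
Finally $M'(t)=V\E[Re^{tR}]$ converges absolutely, and it equals
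\[
  V\E\int_0^12u(1-u)Ze^{tuZ}\,du=V\E[(Z-S)e^{tS}]=V\E[\mu(S)e^{tS}].
\]
Now use \eqref{eq:id1}.
\end{proof}

\begin{definition}
Let $f$ be a real function on an interval, or a finite sequence. Its
\emph{number of peaks} $N(f)$ is the supremum of all $k$ for which there are
points $r_1<s_1<r_2<\dots<s_{k-1}<r_k$ with
\[
  f(r_i)>0\quad(i\le k),\qquad
  f(s_i)<\min\{f(r_i),f(r_{i+1})\}\quad(i<k).
\]
We set $N(f)=0$ if $f\le0$.
\end{definition}

Because $\mu\le0$ on $(-\infty,0]$, the number $N(\mu)$ depends only on the
positive jumps. We call $\mu$ \emph{unimodal} if $N(\mu)=1$. This means that
$\mu$ is quasi-concave on $(0,b)$, that is,
$\mu(s)\ge\min\{\mu(r),\mu(r')\}$ whenever $0<r<s<r'<b$. Monotone functions are
included.

\begin{lemma}[Tilted averaging creates no peaks]\label{lem:peaks}
Let $f$ be a Borel function on an interval that contains $S$ almost surely, with
$\E[|f(S)|e^{tS}]<\infty$ for $0<t<\tau$. Then
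$F(t)=\E[f(S)e^{tS}]/\E e^{tS}$ satisfies $N(F)\le N(f)$. In particular
$N(C)\le N(\mu)$.
\end{lemma}

\begin{proof}
We use two elementary facts. First, a bound on $N$ passes to pointwise limits,
since the definition involves finitely many strict inequalities. Second, $N$
does not increase when a term of a sequence is deleted, or when a term is
inserted whose value lies between those of its two neighbours. To see the last
point, suppose the inserted term serves as some $r_i$. A neighbour of at least
equal value cannot then serve as an adjacent $s_j$, so it is unused and can
replace the inserted term. The case of an $s_i$ is symmetric.

Divide the line into cells $[j\delta,(j+1)\delta)$ and keep those with
$|j|\le\delta^{-2}$. Let $p_j$ be the probability that $S$ lies in cell $j$. When
$p_j>0$, let $f_j$ be the conditional mean of $f(S)$ on that cell. The cell
contains a point where $f\ge f_j$ and a point where $f\le f_j$, so
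$N((f_j))\le N(f)$. By dominated convergence,
\[
  \frac{\sum_jp_jf_je^{tj\delta}}{\sum_jp_je^{tj\delta}}\longrightarrow F(t)
  \qquad(\delta\downarrow0).
\]
An empty cell between occupied ones may be given the value of the nearest
occupied cell on its left, and a positive mass that later tends to zero. After
shifting indices and putting $w=e^{t\delta}$, it therefore suffices to prove
$N(G)\le N((f_j))$ for
\[
  G(w)=\frac{\sum_{j=0}^dp_jf_jw^j}{\sum_{j=0}^dp_jw^j},\qquad w>0,
\]
where all $p_j>0$. We may assume $d\ge1$.

Multiply numerator and denominator by $1+w$. The ratios of corresponding
coefficients become $f_0,f_1',\dots,f_d',f_d$, where $f_j'$ is a convex
combination of $f_{j-1}$ and $f_j$. By the second fact, $N$ does not increase.
After $n$ such multiplications the $i$th ratio is
\[
  \frac{\sum_jp_jf_j\binom n{i-j}}{\sum_jp_j\binom n{i-j}} .
\]
Take $i=\lfloor nw/(1+w)\rfloor$, which is nondecreasing in $w$. Then
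$\binom n{i-j}/\binom ni\to w^j$ as $n\to\infty$, so the ratio tends to $G(w)$.
The first fact completes the proof.
\end{proof}

\subsection{The number of lossless intervals}

\begin{theorem}\label{thm:count}
The set $\T$, and hence the set of lossless levels, has at most $N(\mu)$
connected components. For every $k\ge1$ there is a compound Poisson law with $k$
positive jump sizes for which both the number of components and $N(\mu)$ equal
$k$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} We may assume that $X$ is nonexceptional. Let
$t_1<\dots<t_k$ lie in distinct components of $\T$. By
Lemma~\ref{lem:touch}(c), $C'>0$ somewhere in $(t_i,t_{i+1})$. By
Lemma~\ref{lem:touch}(b), $C$ decreases near $t_{i+1}$. Being analytic, $C$
therefore has a strict local maximum at some $r_{i+1}\in(t_i,t_{i+1})$. Put
$r_1=t_1$, a point near which $C$ strictly decreases. A minimiser $s_i$ of $C$ on
$[r_i,r_{i+1}]$ then satisfies $C(s_i)<\min\{C(r_i),C(r_{i+1})\}$. Also $C>0$ on
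$[t_1,\tau)$. Hence $k\le N(C)\le N(\mu)$.

\emph{Sharpness.} Let $a=0$ and let $\nu$ consist of $k$ atoms in $(0,\infty)$.
Then $\mu$ decreases on each of $k$ consecutive intervals covering $(0,b)$, so
$N(\mu)\le k$. Here $\tau=\infty$ and $C>0$. For $c>0$ the maximisers of $h_c$
lie in $[0,1/c)$, and the positive ones belong to $\T$. They tend to infinity as
$c\downarrow0$, because $h_c\le M$ and $\max h_c\to\infty$.

We construct by induction such a law, together with points
$0=u_0<u_1<\dots<u_{k-1}<u_k=\infty$ and poles $c_1,\dots,c_k>0$, with two
properties: $u_1,\dots,u_{k-1}\notin\T$, and all maximisers of $h_{c_i}$ lie in
$(u_{i-1},u_i)$. These properties give at least $k$ components. For $k=1$ take a
Poisson law and a small $c_1$.

Suppose the construction is done for $k$. By \eqref{eq:T}, for $1\le i<k$ there
is $s_i$ with $h_{C(u_i)}(s_i)>h_{C(u_i)}(u_i)$. Choose $T$ larger than all
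$s_i$ and all $1/c_i$. Since $1/C(T)>T$, there are $u$ and $s$ with
\[
  1/c_k<u<T<s<1/C(u).
\]
Add the atom $e^{-nT}\delta_n$ to $\nu$. This adds $n^2e^{-nT}\E e^{tnB}$ to
$M(t)$. As $n\to\infty$, the added term and its derivative tend to zero uniformly
on compact subsets of $[0,T)$, while its value at $s$ tends to infinity.

For large $n$ the strict inequalities at $s_i$ therefore persist. The maximisers
of $h_{c_i}$ remain in $(u_{i-1},u_i)$ for $i<k$, and those of $h_{c_k}$ remain
in $(u_{k-1},u)$. For the new law we also have $h_{C(u)}(s)>h_{C(u)}(u)$, so
$u\notin\T$. Fix such an $n$, take $u$ as the new $u_k$, and choose $c_{k+1}$
small enough that all maximisers of $h_{c_{k+1}}$ exceed $u$.
\end{proof}

\subsection{Unimodal mean excess}

We use the conventions $W(0)=V$ and $\ell(0)=0$.

\begin{theorem}[Classification]\label{thm:uni}
Assume that $\mu$ is unimodal. If $\tau<\infty$, the limit
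\[
  \Lambda=\frac2\tau\lim_{r\to\infty}e^{\tau r}\Pi(r)\in[0,\infty]
\]
exists; if $\tau=\infty$, put $\Lambda=\infty$. Then $v^*=\max\{V,\Lambda\}$. If
$X$ is nonexceptional, the following hold.
\begin{enumerate}
\item[(i)] If $\Lambda\le V$, then $c_*\equiv1/\tau$ and $\T=\emptyset$. Thus
$y_*(x)=\sqrt{2Vx}+x/\tau>I^{-1}(x)$ for all $x>0$.
\item[(ii)] If $\Lambda>V$, the equation $W(t)=V$ has a largest root $t_0$ in
$[0,\tau)$, and $\T=[t_0,\tau)\setminus\{0\}$. The function $W$ maps
$(t_0,\tau)$ increasingly onto $(V,\Lambda)$, and $c_*(W(t))=C(t)$ there.
Moreover
\begin{align*}
  y_*(x)&=\sqrt{2Vx}+c_*(V)x>I^{-1}(x) &&\text{if }0<x<\ell(t_0),\\
  y_*(x)&=I^{-1}(x) &&\text{if }x\ge\ell(t_0),\ x>0.
\end{align*}
\item[(iii)] Condition \eqref{eq:Q} holds if and only if $\Lambda>V$ and
$t_0=0$. In that case $c_*(V)=\kappa_3/(3V)$.
\end{enumerate}
Consequently, for every law with unimodal $\mu$, exceptional or not, all levels
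are lossless if and only if \eqref{eq:Q} holds.
\end{theorem}

\begin{proof}
\emph{The critical proxy.} If $\tau=\infty$ then $v^*=\sup M=\infty$. Let
$\tau<\infty$, so that $b=\infty$. A quasi-concave function that has once
decreased is nonincreasing from then on. Hence $\mu$ is eventually monotone and
has a limit $L\in[0,\infty]$. Since $(\log\Pi)'=-1/\mu$ almost everywhere,
$r^{-1}\log\Pi(r)\to-1/L$, and \eqref{eq:M} forces $L=1/\tau$.

So $\mu-1/\tau$ is eventually of one sign, $e^{\tau r}\Pi(r)$ is eventually
monotone, and $\Lambda$ exists. By \eqref{eq:M}, as $t\uparrow\tau$,
\begin{equation}\label{eq:abel}
  h_{1/\tau}(t)=o(1)+\frac2\tau\int_0^\infty
  (\tau-t)e^{-(\tau-t)r}\,e^{\tau r}\Pi(r)\,dr\longrightarrow\Lambda .
\end{equation}

If $\mu\le1/\tau$ everywhere, then $h_{1/\tau}$ is nonincreasing, by
Lemma~\ref{lem:rep} and \eqref{eq:id2}. Otherwise put
$r_0=\inf\{r:\mu(r)>1/\tau\}$. Quasi-concavity and $L=1/\tau$ give
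$(\mu(r)-1/\tau)(r-r_0)\ge0$ for all real $r$. It follows that
\begin{equation}\label{eq:mono}
  e^{-tr_0}h_{1/\tau}'(t)=V\E\bigl[(\mu(S)-1/\tau)\,e^{t(S-r_0)}\bigr]
  \quad\text{is nondecreasing in }t .
\end{equation}
In both cases $h_{1/\tau}$ is first nonincreasing and then nondecreasing, where
either phase may be absent. Its supremum $v^*$ is therefore $\max\{V,\Lambda\}$.

\emph{Proof of (i).} Here $v^*=V$, so $c_*\equiv1/\tau$. A point of $\T$ would be
an interior maximiser of $h_{1/\tau}$. By the shape just found, $h_{1/\tau}$
would be constant on an interval, and $X$ would be exceptional. So
$\T=\emptyset$, and Lemma~\ref{lem:levels} gives the strict inequality.

\emph{Proof of (ii).} We use only the three properties
\begin{equation}\label{eq:three}
  v^*>V,\qquad M(\tau^-)=\infty,\qquad N(C)\le1 ,
\end{equation}
which hold by the first step and Lemma~\ref{lem:peaks}. By
Lemma~\ref{lem:touch}(a), $\T$ is not empty. Let $t\in\T$. On $[t,\tau)$ the
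function $C$ is positive, hence quasi-concave, and it strictly decreases near
$t$. So it is nonincreasing on $[t,\tau)$, and Lemma~\ref{lem:touch}(c) gives
$[t,\tau)\subseteq\T$. As $\T$ is relatively closed,
$\T=[t_0,\tau)\setminus\{0\}$ for some $t_0\in[0,\tau)$.

Lemma~\ref{lem:touch}(d) now gives the parametrisation of the frontier. It also
shows that $W(t_0)=V$ and $W>V$ on $(t_0,\tau)$, so $t_0$ is the largest root.
Since $\ell(\tau^-)=\infty$, the lossless levels are the positive
$x\ge\ell(t_0)$. At the remaining levels the optimal proxy is $V$ by
Theorem~\ref{thm:geom}(ii), because $c_*$ is differentiable on $(V,\infty)$.

\emph{Necessity in (iii).} By \eqref{eq:M0} and Lemma~\ref{lem:rep},
$C(0^+)=m:=\kappa_3/(3V)$. If $\Lambda>V$ and $t_0=0$, then (ii) and continuity
of $c_*$ give $m=c_*(V)>0$. Moreover $C'\le0$, so $MM''\le2M'^2$ on $(0,\tau)$.
Letting $t\downarrow0$ gives $V\kappa_4/6\le2\kappa_3^2/9$. Thus \eqref{eq:Q}
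holds.

\emph{Sufficiency in (iii).} Assume \eqref{eq:Q}, so that
$\E Z^2=\kappa_4/V<\infty$. Put $D=\mu(S)-m$. Since $\E U=2/3$,
$\E[U(1-U)]=1/6$ and $\E Z=3m$, Lemma~\ref{lem:rep} gives
\begin{equation}\label{eq:D}
  \E D=0,\qquad \E[SD]=\frac{\kappa_4}{6V}-2m^2\le0 .
\end{equation}
As $m>0$, the set $\{\mu>m\}$ is an interval in $(0,b)$. It has positive
probability under the law of $S$, since otherwise $D=0$ almost surely and $C$ is
constant. Let $r_1<r_2$ be its endpoints. If $r_2=\infty$, then
$\E[SD]=\E[(S-r_1)D]>0$, contrary to \eqref{eq:D}. So $r_2<\infty$.

For $0<t<\tau$ let $q_t$ be the affine function that agrees with $e^{tr}$ at
$r_1$ and $r_2$. It has positive slope. By convexity of the exponential,
$D\{e^{tS}-q_t(S)\}\le0$. Hence, by \eqref{eq:D},
\[
  \E[De^{tS}]\le\E[Dq_t(S)]\le0,
\]
which says that $C(t)\le m=C(0^+)$. The function $C$ is positive on $(0,\tau)$,
hence quasi-concave there. For $0<s<t$ it follows that
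$C(s)\ge\min\{C(0^+),C(t)\}=C(t)$. So $C$ is nonincreasing.

Next we show that $\Lambda>V$, for which we may assume $\tau<\infty$. Since
$r_2<\infty$, we have $m\ge L=1/\tau$. Thus $\mu$ exceeds $1/\tau$ somewhere and
\eqref{eq:mono} applies. The function in \eqref{eq:mono} has limit
$V(m-1/\tau)\ge0$ at the origin. So $h_{1/\tau}$ is nondecreasing. It is not
constant, and \eqref{eq:abel} gives $\Lambda>V$. In particular
$M(\tau^-)=\infty$, and Lemma~\ref{lem:touch}(c) gives $\T=(0,\tau)$, that is,
$t_0=0$.

The last assertion follows from (i)--(iii) for nonexceptional laws. An
exceptional law is lossless at every level. It has $\kappa_3=3Vc$ and
$\kappa_4=12Vc^2$ for some $c>0$, so it satisfies \eqref{eq:Q}.
\end{proof}

The theorem also settles the control mechanisms of \cite{CW} within this class.

\begin{corollary}[The variance-exact endpoint]\label{cor:end}
Assume that $\mu$ is unimodal. Then $c_*(V)>1/\tau$ if and only if $\Lambda>V$,
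and $c_*(V)=\kappa_3/(3V)$ if and only if \eqref{eq:Q} holds. If $X$ is
nonexceptional, the pair $(V,c_*(V))$ touches at exactly one point when
$\Lambda>V$ and \eqref{eq:Q} fails, and at no point otherwise.
\end{corollary}

\begin{proof}
Everything follows from Theorem~\ref{thm:uni} except the necessity of
\eqref{eq:Q}. If $c_*(V)=m=\kappa_3/(3V)$, then $m>0$ and $h_m\le h_m(0)$. By
\eqref{eq:M0}, $h_m'(0^+)=0$. Hence $h_m''(0^+)=\kappa_4/6-2Vm^2\le0$, which is
\eqref{eq:Q}.
\end{proof}

\begin{remark}[Two peaks are too many]\label{rem:two}
The cumulant test can fail when $N(\mu)=2$. Take $a=0$ and
$\nu(dz)=z^{-2}e^{2-z}dz$ on $(2,\infty)$. Then $\mu$ decreases on $(0,2]$ and
increases afterwards. One has $(V,\kappa_3,\kappa_4)=(1,3,10)$, so \eqref{eq:Q}
holds. The frontier is nevertheless constant \cite[Example 4.8]{CW}, so
Theorem~\ref{thm:geom}(iii) shows that some level has a loss.
\end{remark}

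\section{Examples}\label{sec:ex}

Suppose that $\nu$ has a log-concave or log-convex density on $(0,\infty)$. The
tail $\bar\nu(r)=\nu((r,\infty))$ inherits the property, by Pr\'ekopa's theorem
or by H\"older's inequality. Hence
$\mu(r)=\int_0^\infty\bar\nu(r+u)/\bar\nu(r)\,du$ is monotone on $(0,b)$, and
Theorem~\ref{thm:uni} applies. This includes completely monotone L\'evy densities
and Gaussian, uniform and Gamma jumps.

\begin{example}[Tempered stable positive jumps]\label{ex:ts}
Let $\nu(dz)=Az^{-1-Y}e^{-\beta z}dz$ on $(0,\infty)$, with $A,\beta>0$ and
$Y<2$. Allow any Gaussian part and any negative jumps of finite variance. The
density is log-convex for $Y\ge-1$ and log-concave for $Y\le-1$. Here
$\tau=\beta$ and $\Pi(r)\sim A\beta^{-2}r^{-1-Y}e^{-\beta r}$. So $\Lambda$
equals $0$ for $Y>-1$, $2A/\beta^3$ for $Y=-1$, and $\infty$ for $Y<-1$. The
middle value is the variance of the positive jumps, which is at most $V$.

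The frontier is therefore constant exactly when $Y\ge-1$, whatever the other
components are. In that range every level has a loss unless $X$ is exceptional.
Gamma laws have $Y=0$. For $Y<-1$ all large levels are lossless.

Without other components, \eqref{eq:Q} reads $3(3-Y)\le4(2-Y)$, that is,
$Y\le-1$. So a compound Poisson law with Gamma jumps of shape $\alpha=-Y\ge1$ is
lossless at every level. For $\alpha=4$ this proves $\T=(0,\tau)$, as the
computations in \cite{CW} suggested.
\end{example}

\begin{example}[Poisson and Skellam laws]
Let $\nu=\lambda\{p\delta_1+(1-p)\delta_{-1}\}$ with $0<p\le1$, and let $a\ge0$.
Then $\mu(r)=1-r$ on $(0,1)$ and $\Lambda=\infty$. By \eqref{eq:Q}, every level
is lossless if and only if
\[
  2p-1\ge\tfrac12\sqrt{3(1+a/\lambda)} .
\]
At $a=0$ this is the threshold $p\ge(2+\sqrt3)/4$ found in \cite{CWdir} for the
variance-exact pole. The same threshold thus governs the optimised bound. Below
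it, Corollary~\ref{cor:end} shows that the interior optimiser is unique, which
\cite{CWdir} leaves undecided.
\end{example}

\begin{example}[Two-point jumps]
Let $a=0$ and $\nu=\frac{39}{40}\delta_1+\frac1{40}\delta_5$, as in
\cite{Chen,CW}. Here $\mu$ is not unimodal, but we show that $N(C)\le1$. On
$(0,5)$ the function $5-\mu$ consists of two increasing pieces. So
Lemma~\ref{lem:peaks} gives $N(5-C)\le2$. From
$(V,\kappa_3,\kappa_4)=(1.6,\,4.1,\,16.6)$ we get $3V\kappa_4>4\kappa_3^2$, so
$C'(0^+)>0$. Also $0<C<\min\{5,1/t\}$.

Suppose that $r_1<s_1<r_2$ satisfy $C(s_1)<\min\{C(r_1),C(r_2)\}$. We may take
$r_1$ to maximise $C$ on $(0,s_1]$, so that $C(r_1)>C(0^+)$. Then there are
$s_0<r_1$ and $s_2>r_2$ with $C(s_0)<C(r_1)$ and $C(s_2)<C(r_2)$. The points
$s_0,s_1,s_2$ give $N(5-C)\ge3$, a contradiction.

Thus \eqref{eq:three} holds, and so does the conclusion of
Theorem~\ref{thm:uni}(ii). The lossless levels are exactly those with
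$x\ge\ell(t_0)$. The numerical values reported in \cite{CW} are
$t_0\approx0.4737$ and $\ell(t_0)\approx0.5415$.
\end{example}

\section{Discussion}

Three conclusions can be drawn for the laws considered here. First, allowing the
proxy to move turns a possibly unbounded loss into a bounded one. For laws of
nonnegative skewness the worst factor is the golden ratio. It is approached by a
Gaussian law perturbed by rare exponential jumps.

Second, outside the exceptional family, the shape of the frontier decides
whether all levels are lossless. The lossless law with a constant frontier in
\cite[Example 8.3]{CW} is, up to its parameters, the only law with positive
jumps that has both properties.

Third, when the mean excess is unimodal, the four numbers $V$, $\kappa_3$,
$\kappa_4$ and $\Lambda$ decide whether the lossless levels are all levels, a
proper half-line, or none.

Some questions remain open. When $\mu$ has several peaks,
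Theorem~\ref{thm:count} bounds the number of components of $\T$ without locating
them, and Remark~\ref{rem:two} shows that the cumulant test no longer suffices.
The multivariate questions raised in \cite{CW} are not addressed here.

\end{document}
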